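# CONVERGENT AND NONCONVERGENT SORT-JACOBI SWEEPS FOR THE GENERALIZED EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pair of real symmetric matrices $A$ and $B$, with $B>0$, can be treated by repeatedly diagonalizing pivot subproblems and sorting their eigenvalues. We show that the order of the pivots decides whether this Sort-Jacobi method converges. The usual row-cyclic order fails for a $10\times10$ matrix with simple eigenvalues and $B=I$. If the rows are taken in the opposite order, the method converges for every pair. So does a parallel order which visits each pivot twice. Both results extend to block methods, the first for nondecreasing block sizes. After an initial phase governed by $\log(1/\det B)$, with $B$ normalized, the linear rate depends only on the number of blocks. It does not depend on their sizes or on the spectrum. We assume exact pivot solutions and a natural rule for ties.

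## 1. INTRODUCTION

This paper studies the global behavior of Jacobi-type methods which sort the diagonal. Hüper and Helmke [1] build their algorithm for the generalized eigenvalue problem on such a method, the Sort-Jacobi algorithm, cf. [2] and [3]. They recommend it because of its global convergence, but do not specify an order for the pivots. The same method results whenever a block Jacobi code uses the sorted output of an eigensolver without further permutation.

Classical convergence proofs keep the rotation angles away from $\pi/2$, cf. [4] and [5]. Block methods enforce this by an additional pivoting step, and the resulting bounds deteriorate with the block size, cf. [6]–[10]. A sorting method must admit the angle $\pi/2$, so these results do not cover it.

We show that the difficulty is real. Row-cyclic Sort-Jacobi can stall forever, even though no tie ever occurs (Theorem 4.3). For suitable orders, however, sorting itself bounds all the angles that matter, and the bound is independent of the dimension. This gives block methods for symmetric definite pairs which need no extra pivoting and no thresholds, and whose contraction factor depends only on the number of blocks (Theorem 4.2). Their convergence per cycle is ultimately quadratic, provided that *nonadjacent* blocks of the sorted spectrum are separated.

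## 2. COST FUNCTION APPROACH TO SORTED DIAGONALIZATION

Let $A=A'\ne0$ and $B=B'>0$ be real $n\times n$ matrices with generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \rho=\max_k|\lambda_k|.$$
Partition both matrices into blocks of sizes $n_1,\dots,n_p$, where $p\ge3$. After a block diagonal congruence the pair is *normalized*: $B_{ii}=I$, and each $A_{ii}$ is diagonal with nonincreasing entries. We write $\operatorname{off}(M)$ for the Frobenius norm of the off-diagonal part of $M$.

For $i<j$ consider the pivot pair
$$\hat A=\begin{pmatrix}A_{ii}&A_{ij}\\A_{ji}&A_{jj}\end{pmatrix},\qquad
\hat B=\begin{pmatrix}I&B_{ij}\\B_{ji}&I\end{pmatrix}.$$
The *step* $(i,j)$ chooses $Z$ such that $Z'\hat BZ=I$ and $Z'\hat AZ$ is diagonal with nonincreasing entries. It then applies this congruence to block rows and columns $i,j$ of $A$ and $B$. The pair remains normalized. For $B=I$ the step maximizes Brockett's cost function $\operatorname{tr}(\operatorname{diag}(n,\dots,1)A)$, cf. [11], over all orthogonal similarities in the two blocks.

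The span of the first $n_i$ columns of $Z$ is unique unless the pivot eigenvalues numbered $n_i$ and $n_i+1$ coincide. In that case we use the following **tie rule**. The span is taken to be a limit point, as $\mu\downarrow0$, of the corresponding spans for
$$(\hat A+\mu\Sigma,\hat B),\qquad \Sigma=\operatorname{diag}(I_{n_i},-I_{n_j}).$$
For blocks of size one and $B=I$, this says that a multiple of the identity is not rotated.

Write $i\succeq j$ if $\lambda_{\min}(A_{ii})\ge\lambda_{\max}(A_{jj})$. The Courant–Fischer theorem gives the following property.

**(M)** The step $(i,j)$ establishes $i\succeq j$. It does not decrease $\lambda_{\min}(A_{ii})$ and does not increase $\lambda_{\max}(A_{jj})$.

Factor $Z=D^{-1}U$, where $D=\hat B^{1/2}$ and $U$ is orthogonal. Let $c(U)$ be the smallest singular value of the leading $n_i\times n_i$ block of $U$. This is the cosine of the largest angle between the first coordinate block and the span of the first $n_i$ columns of $U$.

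Put $b=\|B_{ij}\|_F$. Since $|(1+x)^{\pm1/2}-1|\le0.6|x|$ for $|x|\le1/10$, we have
$$\|D^{\pm1}-I\|_F\le b\qquad\text{if } b\le1/10. \tag{1}$$

The next result combines the $\pi/4$ bound of Davis and Kahan [12] with an argument from relative perturbation theory, cf. [13].

**Lemma 2.1** *Suppose that $i\succeq j$ holds before the step $(i,j)$. Then $c(U)\ge1/\sqrt2$ if $b=0$, and $c(U)\ge1/2$ if $b\le1/10$.*

**Proof.** Choose $\tau$ with $A_{ii}\ge\tau I$ and $A_{jj}\le\tau I$. For $\mu>0$ put
$$H=\hat A-\tau\hat B+\mu\Sigma,\qquad G=D^{-1}HD^{-1}.$$
The first diagonal block of $H$ is positive definite and the second is negative definite. Hence $H$ and $G$ each have $n_i$ positive and $n_j$ negative eigenvalues, and $\Sigma H+H\Sigma>0$.

Let the columns of $X$ be an orthonormal basis of the positive spectral subspace of $H$, so that $HX=X\Omega$ with $\Omega>0$. Then
$$\Omega(X'\Sigma X)+(X'\Sigma X)\Omega>0,$$
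and Lyapunov's theorem gives $X'\Sigma X>0$. Thus all angles between this subspace and the first coordinate block are less than $\pi/4$.

Now let $Hx=hx$ and $Gy=-gy$, with $h,g>0$. From $HD^{-1}=DG$ we obtain
$$(h+g)\,x'y=h\,x'(I-D^{-1})y+g\,x'(I-D)y.$$
Therefore
$$(x'y)^2\le(x'(I-D^{-1})y)^2+(x'(I-D)y)^2.$$
Sum over orthonormal eigenvectors and use (1). The largest angle between the positive spectral subspaces of $H$ and $G$ then has sine at most $\sqrt2\,b$.

By continuity, or by the tie rule, the first $n_i$ columns of $U$ span a limit of positive spectral subspaces of $G$ as $\mu\downarrow0$. The triangle inequality for the largest angle gives
$$\arccos c(U)\le\pi/4+\arcsin(\sqrt2\,b).$$
This proves both claims. $\square$

## 3. OPTIMIZATION PROCEDURE

By *row $i$* we mean the steps $(i,i+1),(i,i+2),\dots,(i,p)$, in this order. We consider three kinds of sweeps.

**Downward sweep.** Perform rows $1,2,\dots,p-1$. This is the usual row-cyclic order.

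**Upward sweep.** Perform rows $p-1,p-2,\dots,1$. For this sweep we always assume
$$n_1\le n_2\le\dots\le n_{p-1}.$$
Equal blocks followed by an arbitrary last block are allowed.

**Bisection sweep.** Split the interval of block indices into its first half $I$ and its second half $J$, with sizes differing by at most one. A *pass* runs through $i\in I$ in decreasing order and performs, for each $i$, the steps $(i,j)$ with $j\in J$ increasing. Perform two passes, and then perform bisection sweeps on $I$ and on $J$. Nothing is done on a single index.

Steps with disjoint indices commute. A pass therefore takes $|I|+|J|-1$ parallel stages, and a bisection sweep takes at most $4(p-1)$.

For the last two orders we define a *cycle*, a set of *guarded* steps, and an exponent $N$.

| Order | Cycle | Guarded steps $(i,j)$ | $N$ |
|---|---|---|---|
| upward | $p-1$ sweeps | all with $j\ge i+2$ | $\binom p3$ |
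| bisection | one sweep | those in second passes with $j\ge i+2$ | $p(p-1)$ |

**Lemma 3.1** *Before every guarded step $(i,j)$ one has $i\succeq j$.*

**Proof.** For bisection, (M) shows that $i\succeq j$ holds for all $i\in I$ and $j\in J$ after the first pass, and that this persists during the second.

In an upward sweep, (M) gives $i+1\succeq j$ for all $j\ge i+2$ at the end of row $i+1$. The next step is $(i,i+1)$. It makes $\lambda_{\min}(A_{ii})$ equal to the $n_i$-th largest pivot eigenvalue. Since $n_i\le n_{i+1}$, this is at least the previous value of $\lambda_{\min}(A_{i+1,i+1})$. Hence $i\succeq j$ for all $j\ge i+2$. By (M) this persists throughout row $i$. $\square$

## 4. CONVERGENCE PROPERTIES

We first show that the unguarded rotations may be arbitrary. As in Henrici and Zimmermann [5], we freeze the rotations and study a product of linear operators.

Consider the symmetric matrices $E$ with zero diagonal blocks, equipped with the Frobenius norm. The *annihilator* belonging to $(i,j)$ and an orthogonal matrix $U$ sets $E_{ij}$ and $E_{ji}$ to zero and then applies the similarity by $U$ in blocks $i,j$. It is linear and has norm at most one.

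**Lemma 4.1** *Assign orthogonal matrices to the steps of an upward or bisection cycle, with $c(U)\ge c>0$ at all guarded steps. Then the product $\mathcal J$ of the annihilators satisfies*
$$\|\mathcal J\|^2\le1-c^{2N}.$$

**Proof.** Put $\kappa=c^{-2}$. For a set $K$ of block indices let
$$m(K)=\sum_{k<l,\ k,l\in K}\|E_{kl}\|_F^2.$$
A step with $i,j\in K$ lowers $m(K)$ by exactly $\|E_{ij}\|_F^2$, which we call its *loss*. For any segment of steps, $P$ denotes the total loss and a superscript $+$ denotes values at the end. We must show that $m(\{1,\dots,p\})\le\kappa^NP$ for a cycle.

We use repeatedly that the two square diagonal blocks of an orthogonal matrix $W$ have the same smallest singular value, namely $(1-\|W_{21}\|_2^2)^{1/2}$.

*One run.* Consider steps $(i,j_1),\dots,(i,j_r)$ with distinct $j_s$, all guarded except possibly the first. Put $J=\{j_1,\dots,j_r\}$.

Immediately after $(i,j_s)$, the part of block row $j_s$ in columns $i,j_{s+1},\dots,j_r$ has the form $(0,y)$. The remaining steps multiply it on the right by an orthogonal matrix $W$. Each $j_t$ occurs only once, so $W_{11}$ is the product of the leading blocks of these rotations. Hence $\sigma_{\min}(W_{22})\ge c^{r-1}$. The final value $(x^+,y^+)$ has $y^+=yW_{22}$, so
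$$\|x^+\|_F^2+\|y^+\|_F^2=\|y\|_F^2\le\kappa^{r-1}\|y^+\|_F^2.$$
Summation over $s$ gives
$$m(\{i\}\cup J)-P=m^+(\{i\}\cup J)\le\kappa^{r-1}m^+(J). \tag{2}$$

*Upward order.* Put $m_l=m(\{l,\dots,p\})$, fix $2\le l\le p$, and consider one sweep. Rows $p-1,\dots,l$ change $m_{l-1}$ only by their losses. For row $l-1$, inequality (2) gives
$$m_{l-1}\le P+\kappa^{p-l}m_l^+.$$
In a row $i<l-1$, the steps $(i,j)$ with $j<l$ leave $m_l$ unchanged. Applied to the rest of that row, (2) gives $m_l\le P+\kappa^{p-l}m_l^+$. For the whole sweep we obtain
$$m_{l-1}\le\kappa^{(l-1)(p-l)}(P+m_l^+).$$
Use this inequality with $l=2,\dots,p$ in the successive sweeps of the cycle. The claim follows from $m_p=0$ and $\sum_l(l-1)(p-l)=\binom p3$.

*Bisection order.* Consider a second pass, and put $a=|I|$, $r=|J|$ and $\omega=\kappa^{ar}$. Only its first step is unguarded. Number its runs $s=1,\dots,a$, and let $i_s$ be the row index of run $s$.

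By (2), the value of $m(J)$ after run $s$ is at most $\kappa^{r(a-s)}(P+m^+(J))$, where $P$ and $m^+$ now refer to the whole pass. Let $y_s$ be the part of block row $i_s$ in the columns $J$ just after run $s$. Another application of (2), followed by a geometric summation, gives
$$\sum_s\|y_s\|_F^2\le(\omega-1)(P+m^+(J)).$$

Let $x_s$ be the part of the same block row in columns $i_{s+1},\dots,i_a$. The later runs produce $(x_s^+,y_s^+)=(x_s,y_s)W$ with $W$ orthogonal. The $J\times J$ block $W_{22}$ is the product of the $J\times J$ blocks of those runs. Each factor has smallest singular value at least $c^r$, so $\sigma_{\min}(W_{22})^2\ge1/\omega$. From $y_s=x_s^+W_{21}'+y_s^+W_{22}'$ we obtain
$$\|y_s^+\|_F\le\sqrt\omega\,\|y_s\|_F+\sqrt{\omega-1}\,\|x_s^+\|_F.$$
Since $\sum_s\|x_s^+\|_F^2=m^+(I)$, the Minkowski and Cauchy–Schwarz inequalities give
$$\sum_s\|y_s^+\|_F^2\le(\omega^2-1)(P+m^+(I)+m^+(J)).$$
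Consequently
$$m(I\cup J)\le\kappa^{2ar}(P+m^+(I)+m^+(J)).$$
Including the first pass only adds its loss to $P$. Induction completes the proof, because $2ar+a(a-1)+r(r-1)=(a+r)(a+r-1)$. $\square$

Let $(A^{(k)},B^{(k)})$ be the pair after $k$ cycles, and put
$$\eta_k=\operatorname{off}(A^{(k)})/\rho+\operatorname{off}(B^{(k)}).$$
With $s_i=n_1+\dots+n_i$, define
$$\gamma=\min_{1\le i\le p-2}(\lambda_{s_i}-\lambda_{s_{i+1}+1}).$$
Each of these differences spans an entire block of the spectrum. For blocks of equal size $d$, one has $\gamma>0$ whenever all multiplicities are at most $d+1$.

**Theorem 4.2** *Apply the steps of Section 2, with the tie rule, to a normalized pair $(A,B)$. Use bisection cycles, or upward cycles with $n_1\le\dots\le n_{p-1}$. There are constants $C$ and $q<1$, depending only on $p$, and an index*
$$k_0\le C\log(1/\det B)$$
*such that the following hold for all $k\ge k_0$.*

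(a) $\eta_{k+1}\le q\,\eta_k$.

(b) $\|A^{(k+1)}-\Lambda\|_2\le C\rho\,\eta_k$.

(c) *If $\gamma>0$ and $\eta_k\le\gamma/(C\rho)$, then $\eta_{k+2}\le C(\rho/\gamma)\,\eta_{k+1}^2$.*

*If $B=I$, one may take $k_0=0$, and*
$$\operatorname{off}(A^{(k+1)})^2\le(1-2^{-N})\operatorname{off}(A^{(k)})^2. \tag{3}$$

**Proof.** For $B=I$, each step acts on the off-diagonal part of $A$ exactly as its annihilator does. Thus (3) follows from Lemmas 2.1, 3.1 and 4.1.

In general, the step uses $Z$ where the annihilator uses $U$. If $b\le1/10$, then $\|Z-U\|_2\le b$ by (1). The two linear maps on off-diagonal parts therefore differ in norm by at most $b$.

Let $T$ be the number of steps in a cycle. If $b\le\beta\le1/10$ throughout a cycle, then for $M=A$ and for $M=B$,
$$\operatorname{off}(M^+)\le\bigl(\|\mathcal J\|+(1+\beta)^T-1\bigr)\operatorname{off}(M). \tag{4}$$
The three lemmas give $\|\mathcal J\|\le q_0:=(1-4^{-N})^{1/2}$. Choose $0<\beta_0\le1/10$ such that
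$$(1+\beta_0)^T-1\le(1-q_0)/4,$$
and put
$$q=q_0+\frac{1-q_0}{4},\qquad \beta_1=\frac{(1-q_0)\beta_0}{4T}.$$

(a) Let $\Delta=-\log\det B$ for the current matrix $B$. By Hadamard's inequality, $\Delta\ge0$. A step divides $\det B$ by
$$\det\hat B=\det(I-B_{ij}'B_{ij})\le e^{-b^2}.$$
It therefore lowers $\Delta$ by at least $b^2$. Hence, after at most $\log(1/\det B^{(0)})/\beta_1^2$ cycles, there comes a cycle in which every $b$ is at most $\beta_1$. Let it start at index $k_0$.

Each step of that cycle satisfies
$$\operatorname{off}(B^+)\ge(1-\beta_1)\operatorname{off}(B)-2\beta_1.$$
Comparison with (4) gives
$$(1-T\beta_1-q)\operatorname{off}(B^{(k_0)})\le2T\beta_1.$$
The factor on the left is at least $(1-q_0)/2$. Thus $\operatorname{off}(B^{(k_0)})\le\beta_0$.

Now $\operatorname{tr}(B-I)=0$, and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. It follows that $\Delta\le\beta_0^2$ at index $k_0$. Every subsequent step must therefore have $b\le\beta_0$, and (4) proves (a).

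(b) Let $\eta$ denote the current value of $\operatorname{off}(A)/\rho+\operatorname{off}(B)$. By (a) and the choice of $\beta_0$, we have $\eta\le2\eta_k$ at every step after index $k\ge k_0$. For a unit vector $x$,
$$\left|\frac{x'Ax}{x'Bx}-x'\operatorname{diag}(A)x\right|
\le\rho\,|1-x'Bx|+\operatorname{off}(A)\le\rho\eta.$$
By Courant–Fischer, the sorted eigenvalues of any principal subpair differ by at most $\rho\eta$ from the sorted diagonal entries of the corresponding submatrix of $A$.

Up to an error $2\rho\eta_k$ in the maximum norm, a step therefore just sorts the diagonal entries of its two blocks. This exact sorting operation is nonexpansive in the maximum norm.

A cycle of exact sorting operations sorts every diagonal. For bisection this follows from (M) by recursion. For the upward order, (M) shows that sweep $l$ puts the final entries into block $l$.

Thus the diagonal of $A^{(k+1)}$ is within $(2T+1)\rho\eta_k$ of that of $\Lambda$, which proves (b). Throughout the next cycle it stays within $(4T+1)\rho\eta_k$.

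(c) Take $C$ sufficiently large and consider that next cycle. At every guarded step,
$$\lambda_{\min}(A_{ii})-\lambda_{\max}(A_{jj})\ge\gamma/2.$$
Since $\|\hat A\|_2\le2\rho$, inequality (1) gives
$$e:=\|D^{-1}\hat AD^{-1}-\operatorname{diag}(A_{ii},A_{jj})\|_2
\le10\rho\eta_{k+1}\le\gamma/4.$$
The $n_i$ largest eigenvalues of $D^{-1}\hat AD^{-1}$ thus exceed those of $A_{jj}$ by at least $\gamma/4$. The $\sin\Theta$ theorem [12] bounds the sine of the largest angle by the perturbation divided by this separation:
$$\sqrt{1-c(U)^2}\le4e/\gamma\le40\rho\eta_{k+1}/\gamma.$$
Lemma 4.1 now yields $\|\mathcal J\|\le40\sqrt N\,\rho\eta_{k+1}/\gamma$. Apply (4) with $\beta=\min(\beta_0,2\eta_{k+1})$, and use $\gamma\le2\rho$. $\square$

Every normalized pair has $\|B\|_2\le p$ and $\|A\|_2\le p\rho$, so $\eta_k\le2p\sqrt n$ for all $k$. For $0<\varepsilon<1$, it follows that
$$O_p\bigl(\log(1/\det B)+\log(n/\varepsilon)\bigr)$$
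sweeps achieve $\|A-\Lambda\|_2\le\varepsilon\rho$ and $\|B-I\|_F\le\varepsilon$. No assumption on the eigenvalues is needed for this bound.

We turn to the downward sweep. It contains the same rows as the upward sweep, but has no analogue of Lemma 3.1.

**Theorem 4.3** *Let $B=I$ and let all blocks have size one. For every $n\ge10$ there is a positive definite matrix $A$ with simple eigenvalues for which downward sweeps behave as follows.*

(a) *Every pivot matrix has two distinct eigenvalues.*

(b) *The off-norm stays above a positive constant.*

(c) *The first diagonal entry converges to a number which is not an eigenvalue of $A$.*

**Proof.** Adding a multiple of $I$ does not affect the rotations, so we may ignore positive definiteness. It also suffices to take $n=10$, since smaller, uncoupled diagonal entries can be appended. Different choices of column signs change the iterates only by similarities with diagonal sign matrices.

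We construct an orbit of a smooth model map, and then verify that Sort-Jacobi follows it.

*The model.* Let $S_*$ be the symmetric matrix with diagonal
$$(0,0,0,0,0,-14,-14,-14,-20,-24)$$
whose only nonzero entries above the diagonal are
$$s_{13}=s_{35}=s_{24}=-8,\qquad s_{15}=-4,\qquad s_{68}=-3.$$
Its eigenvalues
$$\pm8,\quad4,\quad-2\pm2\sqrt{33},\quad-11,\quad-14,\quad-17,\quad-20,\quad-24$$
are distinct and nonzero. Call $\{1,\dots,5\}$, $\{6,7,8\}$, $\{9\}$ and $\{10\}$ the *levels*.

Let $\mathcal S$ be the space of symmetric matrices with no coupling between the three *components*
$$\{1,3,5,10\},\qquad\{2,4,6,8,9\},\qquad\{7\}.$$
Near $S_*$ define $\Psi:\mathcal S\to\mathcal S$ by four operations.

1. Perform the steps $(i,j)$ with $i\le5<j$ in lexicographic order.
2. Reverse the indices $6,7,8$.
3. Perform the steps $(i,j)$ with $6\le i<j$ and $j\ge9$ in lexicographic order.
4. Reverse the indices $1,\dots,5$.

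Every step here joins different levels, so it is a small rotation depending smoothly on the matrix. Steps between different components do nothing. The reversals preserve both the components and $S_*$. Hence $\Psi$ is smooth and $\Psi(S_*)=S_*$.

*An eigenvector of the derivative.* Consider a step $(i,j)$ with small pivot $r$, and let $g=s_{ii}-s_{jj}>0$. To first order, the step sets the pivot to zero and makes the following changes, together with their symmetric counterparts:

- It adds $-rs_{ki}/g$ to entry $(k,j)$ for each $k\ne i$ in the level of $i$.
- It adds $rs_{jl}/g$ to entry $(i,l)$ for each $l\ne j$ in the level of $j$.

The diagonal entry $i$ gains $(r^2/g)(1+o(1))$, and the diagonal entry $j$ loses the same amount.

Define $V\in\mathcal S$ by the three blocks in the following table, their transposes, and zeros elsewhere. The last two columns follow directly from the rule just given. For the second block, the steps take place after reversal 2.

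| Rows; columns | $g$ | Block of $V/\sqrt g$ | Successive pivots $/\sqrt g$ | Block after these steps $/\sqrt g$ |
|---|---|---|---|---|
| $2,4;\ 6,8$ | $14$ | $\begin{pmatrix}0&-3\\8&73/7\end{pmatrix}$ | $0,-3,8,7$ | $\begin{pmatrix}73/14&4\\-3/2&0\end{pmatrix}$ |
| $6,8;\ 9$ | $6$ | $(5,0)'$ | $0,5$ | $(5/2,0)'$ |
| $1,3,5;\ 10$ | $24$ | $(0,8,28/3)'$ | $0,8,12$ | $(14/3,4,0)'$ |

After the remaining reversals, each block has been halved. Thus the derivative $L$ of $\Psi$ at $S_*$ satisfies $LV=V/2$.

*An exact orbit.* We use the Lyapunov–Perron method. Choose $\beta\in(1/4,1/2)$ which is not the modulus of an eigenvalue of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $L$ for moduli below and above $\beta$. Write
$$\Psi(S_*+X)=S_*+LX+Q(X).$$
For $k\ge k_1$ consider the equations
$$Y_k=\sum_{l=k_1}^{k-1}L^{k-1-l}\Pi_-Q(2^{-l}V+Y_l)
-\sum_{l=k}^{\infty}L^{k-1-l}\Pi_+Q(2^{-l}V+Y_l),$$
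where negative powers are taken on the range of $\Pi_+$.

Work in the unit ball for the norm $\sup_k\beta^{-k}\|Y_k\|$. The argument of $Q$ in term $l$ is $O(2^{-l})$. There $Q$ has size $O(4^{-l})$ and Lipschitz constant $O(2^{-l})$. The right-hand side consequently has norm $O((4\beta)^{-k_1})$ and Lipschitz constant $O(2^{-k_1})$. For large $k_1$ it is a contraction of the ball. Its fixed point gives an orbit
$$S_{k+1}=\Psi(S_k),\qquad S_k=S_*+2^{-k}V+O(\beta^k). \tag{5}$$

*The order of the diagonal.* Each diagonal entry, followed through the reversals, converges to the value of its level. We compute its distance from that value by summing its future gains.

By (5) and the table, the entries $1,\dots,5$ of $S_k$ gain $4^{-k}(u+o(1))$ before their next reversal, where
$$u=(0,\ 9,\ 64,\ 113,\ 144).$$
Likewise, consider the entries $6,7,8$ just after operation 2 in the evaluation of $\Psi(S_k)$. Before their next reversal they gain $4^{-k}(v+o(1))$, where
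$$v=(0,0,25)-\tfrac14(64,0,58)=(-16,\ 0,\ 21/2).$$

Let a bar denote reversal of a vector. Summing the geometric series, the total future gains are $\frac4{15}4^{-k}$ times
$$4u+\bar u+o(1)=(144,\ 149,\ 320,\ 461,\ 576)+o(1)$$
and
$$4v+\bar v+o(1)=(-107/2,\ 0,\ 26)+o(1).$$
Both vectors are strictly increasing. Hence, for all large $k$, the diagonal of each of these levels is strictly decreasing just after its reversal. It is strictly increasing just before it.

*Agreement with Sort-Jacobi.* Start a downward sweep from $S_k$ with the indices $1,\dots,5$ reversed, where $k$ is large. The first five diagonal entries are strictly increasing.

The steps $(1,2),\dots,(1,5)$ compare the basis vectors originally numbered $(1,2)$, $(2,3)$, $(3,4)$ and $(4,5)$. In each case the two vectors belong to different components. The pivot is therefore exactly zero, and sorting exchanges them. The original fifth vector arrives at position 1, while the other four retain their order and their diagonal entries.

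The same argument applies to rows 2, 3 and 4. The exchanges in a row commute with the steps that earlier rows perform against positions $6,\dots,10$. Rows $1,\dots,5$ thus amount to reversing the first level and performing operation 1. In the same way, the remaining rows perform operations 2 and 3.

The sweep therefore ends at $S_{k+1}$ with the indices $1,\dots,5$ reversed, and the argument repeats indefinitely. The two diagonal entries of every pivot matrix are different, which proves (a).

By (5) the matrices at the ends of the sweeps converge to $S_*$. They are mutually similar, so they have the simple, nonzero eigenvalues of $S_*$. The off-norm decreases to $\operatorname{off}(S_*)>0$, and the first diagonal entry increases to $0$. This proves (b) and (c). $\square$

## 5. DISCUSSION

The global convergence attributed to Sort-Jacobi in [1] needs a condition on the pivot order. Theorem 4.3 also covers the column-cyclic order, which differs from the downward one only by commuting steps. It applies to singular value computations as well, since the sorted singular value decomposition of a positive definite pivot is its sorted eigendecomposition.

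The example is reducible and finely tuned, and we do not claim failure on a set of positive measure. Nevertheless, the absence of ties makes each finite part of its orbit continuous in the data, up to signs. For every $K$, an open set of matrices therefore stalls for $K$ sweeps.

That exchanges can carry an entry past all pivots goes back to Forsythe and Henrici [4]. In Theorem 4.3 the exchanges are not chosen freely. Each one is forced by the algorithm and strictly increases Brockett's function. Local convergence results such as those in [2] and [3] are unaffected.

The closest predecessors of Theorem 4.2 are Drmač's convergence proof for block rotations [6], its extension to further orders by Hari and Begović Kovač [7], and Hari's results for definite pairs [8] and for the de Rijk strategy [9]. See also the complexity analysis in [10]. These works use transformations with uniformly bounded cosines. Such transformations are obtained by a pivoted factorization of the eigenvector matrix, and the standard cosine bound decays exponentially with the block size. Here Lemmas 2.1 and 3.1 supply an absolute bound at the guarded steps, and Lemma 4.1 shows that no bound is needed elsewhere. For example, with three equal blocks and $B=I$, two upward sweeps at least halve the squared off-norm in every dimension. We know of no earlier rate independent of the block sizes for a fixed pivot order.

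Our guaranteed number of sweeps is exponential in a power of $p$. For blocks of size one it does not improve on the estimate in [5] for small-angle rotations. The gain is for large blocks and for definite pairs. We have not obtained a polynomial bound in $p$, and rounding errors are not considered.

Finally, Theorem 4.2 can be used in the setting of [1] in two ways. Applied to $(-(A-\lambda B)^2,I)$, it minimizes $\|(A-\lambda B)x\|^2$ over the unit sphere from every initial orthogonal basis, using only orthogonal transformations. This provides a globally convergent inner iteration, although it says nothing about the outer shift iteration. Applied directly to $(A,B)$, it uses congruences, needs no shifts, and converges to all generalized eigenvalues in sorted order.
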